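# SLICING AND SUPPORTING A SEPARATED FAMILY WITH POLYNOMIALLY MANY QUERIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider $d$ probability measures on the unit ball of $\mathbb R^d$ whose supports are well separated and whose densities, relative to the uniform distribution, are at most $M$. The measures are unknown but can be evaluated on convex polyhedra. A randomized method is given which finds a hyperplane cutting off any prescribed fraction of each measure, up to an error $\varepsilon$, after a number of evaluations polynomial in $d$ and $\log(M/\varepsilon)$. The bound is independent of the distances between the supports. Only evaluations are counted, not the computation between them. The method is applied to common supporting halfspaces of convex bodies and to cuts of lattice point sets in general position.

*Keywords*: separated family, supporting hyperplane, generalized ham-sandwich cut, sequential approximation, query complexity.

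*MSC 2020*: 52A20, 52B55, 68Q25, 90C34

## 1. Introduction

If no straight skewer passes through all of three convex fruits, one stroke of a knife can take any prescribed share of each. When the shares are zero, the blade merely touches them. More generally, a well-separated family of $d$ convex bodies in $\mathbb R^d$ has common supporting hyperplanes [4], [7], and it has a cut for every vector of fractions, even if the volumes are replaced by other measures [2]. Nedoma [17] studied how to find supporting hyperplanes when the sets are infinite and can only be probed. He proved that a sequential polyhedral approximation converges, and his experiments suggested that it does so quickly. We prove that a differently organized sequential approximation needs a number of probes polynomial in the dimension and in the number of digits required. It finds every prescribed cut, for arbitrary measures of bounded density with well-separated supports. Our probe differs from that of [17]: it returns the mass inside a convex polyhedron rather than a contact point.

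To our knowledge, no bound polynomial in both parameters was known for general cuts. The methods of Steiger and Zhao [19] and of Bereg [3] for finite sets are exponential in $d$. Random sampling [10], [11] applies to supporting hyperplanes of finite sets, but it relies on their being determined by $d$ contact points, whereas a general cut depends on the whole measure. Cuts of finite sets are governed by unique sink orientations [6], and abstract orientations of this kind require superpolynomially many queries [1]. Chen, Li and Yannakakis [8] find fixed points of contractions with polynomially many queries, using a norm known in advance. Here the corresponding geometry is determined by the unknown supports. We make no claim about running time: already the finite problem, whose complexity is studied in [9], is at least as hard as the P-matrix linear complementarity problem [5].

The method uses the fact that any two equally oriented cuts are nested on at least one member of the family (compare Lemma 1 of [17]). We cannot tell on which one. Each measure therefore gets its own approximation, designed so that only a few of the successive trial cuts can be nested, with a margin, with any fixed solution. It combines the doubling and elimination of weights of Littlestone [15] and Clarkson [10] with the measurement of differences from a nearby halfspace, an idea familiar from active learning [13]. We also use the sampling of unions of [14] and the center-of-gravity method for learning halfspaces [16].

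## 2. Problem of a prescribed cut (PC)

Let $d\ge2$, let $B$ be the unit ball of $\mathbb R^d$, and let $\lambda$ be the uniform probability distribution on $B$. We identify $z\in\mathbb R^{d+1}$ with the function $z(x)=z^T\hat x$, where $\hat x=(x,1)$. Put
$$H_z=\{x\in B;\ z(x)\ge0\},\qquad S=\{z\in\mathbb R^{d+1};\ |z|=1\}.$$
The sets $H_z$, which include $\emptyset$ and $B$, are called halfspaces. A difference of two halfspaces is called a *wedge*.

**Definition 1.** Compact sets $K_1,\dots,K_d$ are *$\rho$-separated* if the distance between $\operatorname{conv}\bigcup_{j\in I}K_j$ and $\operatorname{conv}\bigcup_{j\notin I}K_j$ is at least $\rho$ for every nonvoid proper subset $I$ of the indices. They are *well separated* if this holds for some $\rho>0$.

**Definition 2.** A vector $z\in S$ is a *transversal* of convex sets $K_1,\dots,K_d$ if there are $a^j\in K_j$ with $z(a^j)=0$ for all $j$. It is *positive* if, moreover, $\det(\hat a^1,\dots,\hat a^d,z)>0$.

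Problem PC. Let $\mu_1,\dots,\mu_d\le M\lambda$ be probability measures with well-separated supports, and let $\alpha\in[0,1]^d$, $0<\varepsilon\le\frac12$. Find a positive transversal $z$ of the convex hulls of the supports such that
$$|\mu_j(H_z)-\alpha_j|\le\varepsilon,\qquad j=1,\dots,d.$$

The opposite orientation is obtained by interchanging two indices. An algorithm is given only $d,M,\alpha,\varepsilon$. An *evaluation* returns $\mu_j(X)$ for a chosen index $j$ and convex polyhedron $X$. Computation with the answers is unrestricted.

**Theorem 1.** *There is a randomized algorithm that solves Problem PC with probability at least $\frac12$. The number of its evaluations, and the number of facets of each evaluated polyhedron, are bounded by a polynomial in $d$ and $\log(M/\varepsilon)$.*

The proof is completed in Section 4. No attempt is made to keep the degree of the polynomial low.

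We shall often use the inequality
$$\mu\{x;\ |z(x)|\le t\}\le 2dMt\qquad(z\in S,\ \mu\le M\lambda,\ \mu(B)=1).\tag{1}$$
It is trivial for $t>\frac14$. Otherwise, if the slab meets $B$, the gradient of $z$ has length at least $\frac12$. The slab then has width at most $4t$, and the one-dimensional marginals of $\lambda$ have density at most $d/2$.

In the next two lemmas, $K_1,\dots,K_d\subset B$ are convex and $\rho$-separated, with $\rho\le1$. Let $U$ be the open set of those $z\neq0$ for which there are $a^j\in K_j$ with $|z(a^j)|<\rho|z|/3$ for all $j$. It contains all transversals.

**Lemma 1.** (i) *The sign $o(z)$ of $\det(\hat a^1,\dots,\hat a^d,z)$ is nonzero, is independent of the choice of such points, and is locally constant on $U$.*

(ii) *Two transversals at a distance less than $\rho/3$ have the same sign.*

(iii) *If $y,z$ are positive transversals and $0<\tau\le\rho|y-z|/6$, then there is a $j$ such that*
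$$H_z\cap K_j\subset\{x;\ y(x)\ge\tau\}\quad\text{or}\quad\{x\in K_j;\ y(x)\ge-\tau\}\subset H_z.\tag{2}$$

Proof. (i) For $a^j\in K_j$ we have $|\sum c_j\hat a^j|\ge\frac\rho3\sum|c_j|$. To see this, let $\sum|c_j|=1$. If the coefficients do not have mixed signs, consider the last coordinate. Otherwise the sum equals $\big(\frac{a-a'}2+t\frac{a+a'}2,\ t\big)$, where $t=\sum c_j$, $a,a'\in B$ and $|a-a'|\ge\rho$. Its length is at least $\rho/(2\sqrt2)$.

Hence the $\hat a^j$ are independent, and a vector $z$ with all $|z(a^j)|<\rho|z|/3$ cannot lie in their span. For a fixed $z$, the admissible tuples of points form a convex set. Each of them remains admissible near $z$. This proves (i).

(ii) Every point $u$ of the connecting segment is within $\rho/6$ of an endpoint. Thus $|u|\ge\frac56$ and $|u(a^j)|\le\sqrt2\rho/6$ for suitable $a^j$. So the segment lies in $U$.

(iii) The vectors $z_t=(1-t)y-tz$, $0\le t\le1$, have length at least $|y-z|/2$. Since $o(z_0)=1$ and $o(z_1)=-1$, some $z_t$ with $0<t<1$ is outside $U$. Then $|z_t(x)|\ge\tau$ on some $K_j$. By convexity, either $z_t\ge\tau$ on $K_j$ or $z_t\le-\tau$ on $K_j$. These give the two alternatives in (2). □

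**Lemma 2.** *Let $b^j\in K_j$, let $\nu$ be the positive transversal through these points, and let $\theta\colon S\to\mathbb R^d$ be continuous. Then there is a connected set $C\subset S$ which contains $\nu$, contains either $-\nu$ or a zero of $\theta$, and satisfies*
$$z(b^j)\,\theta_j(z)\le0\qquad(z\in C,\ j=1,\dots,d).\tag{3}$$

Proof. We use the standard continuation argument (cf. [18]). Let $\mathcal Z$ be the solution set in $S\times[0,1]$ of
$$(1-t)\theta_j(z)+tz(b^j)=0,\qquad j=1,\dots,d.$$
Let $C$ be the projection to $S$ of the component of $(\nu,1)$. Then (3) holds.

Suppose that this component misses the closed set $F=(S\times\{0\})\cup\{(-\nu,1)\}$. By compactness, it lies in a relatively open and closed subset of $\mathcal Z$ that misses $F$. Write this subset as $O\cap\mathcal Z$, where $O$ is open in $S\times[0,1]$ and its boundary misses $\mathcal Z$. The degree of the system on the slice of $O$ at $t$ is independent of $t$. At $t=0$ the slice contains no solution. At $t=1$ it contains only the nondegenerate solution $\nu$. This is a contradiction. □

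Note. An exact positive cut exists whenever the measures $\mu_j\le M\lambda$ are supported in $K_j$ and $\alpha\in(0,1)^d$ (cf. [2]). Indeed, take $\theta_j(z)=\mu_j(H_z)-\alpha_j$. By (3), $C$ consists of transversals. They are all positive by Lemma 1, so $-\nu\notin C$.

Evaluations can also be used for sampling. Let a polyhedron $X$ with $\mu(X)>0$, a finite list of halfspaces and a precision $\xi$ be given. Split $X$ successively by the listed halfspaces, and then by $O(d\log(d/\xi))$ coordinate bisections, each time choosing a part with probability proportional to its mass. Take any $\tilde x\in B$ in the final cell. There is then a random point $x$, distributed according to $\mu$ conditioned on $X$, which satisfies $|x-\tilde x|\le\xi$ and belongs to the same listed halfspaces as $\tilde x$. We call $x$ a *sample*; the algorithm sees only $\tilde x$. The list will always consist of all halfspaces currently in use.

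A *trial* on wedges $X_1,\dots,X_n$ with $\sigma=\sum\mu(X_i)>0$ is performed as in [14]. Choose $i$ with probability $\mu(X_i)/\sigma$, take a sample $x$ from $X_i$, and retain it if it lies in no earlier wedge. The probability that a point of a set $A$ is retained is $\mu(A\cap\bigcup X_i)/\sigma$.

**Lemma 3.** *Let $Y$ be a union of at most $n$ wedges, each of mass at most $s$. Let $0<\eta,\beta<1$ and $0<\xi\le\eta s/(24dM)$. A number of evaluations polynomial in $d,n,1/\eta,\log(1/\xi),\log(1/\beta)$ suffices to construct a function $m(H_z\setminus H_{z'})$, continuous in $(z,z')\in S\times S$, such that with probability at least $1-\beta$*
$$\mu(X\cap Y)-\eta s\le m(X)\le\mu(X\cap Y)\quad\text{for all wedges }X.\tag{4}$$

Proof. If $\sigma=0$, take $m=0$. Otherwise perform $l$ trials. We have $\sigma\le ns$, and intersections of two halfspaces have Vapnik–Chervonenkis dimension $O(d)$. By the uniform convergence theorem [20], a polynomial $l$ ensures the following with probability at least $1-\beta$: for every such intersection $A$, the number of retained samples in $A$, multiplied by $\sigma/l$, is within $\eta s/4$ of $\mu(A\cap Y)$.

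Let $\psi$ be continuous and nondecreasing, with $\psi=0$ on $(-\infty,\xi]$ and $\psi=1$ on $[2\xi,\infty)$. Put
$$m(H_z\setminus H_{z'})=\frac\sigma l\sum_{x\text{ retained}}\psi(z(\tilde x))\,\psi(-z'(\tilde x))-\frac{\eta s}4 .$$
A summand vanishes if $x$ is outside the wedge. It equals one if $z(x)\ge3\xi$ and $z'(x)\le-3\xi$. By (1), the rest of the wedge has mass at most $12dM\xi\le\eta s/2$. □

## 3. Sequential approximation of one measure

In this section we fix a probability measure $\mu\le M\lambda$, a margin $\kappa\in(0,\frac12)$, a number $\alpha\in[\kappa,1-\kappa]$ and a positive integer $T$. We maintain a continuous function $\theta(z)$ that stands in for $\mu(H_z)-\alpha$. It is changed by *tests* and by at most $T$ *updates*. Inclusions between sets are understood up to $\mu$-null sets.

Put
$$\gamma=\frac1{3000N},\qquad\eta=\frac{\gamma^2}{32},\qquad\xi=\frac{\eta\kappa}{24dM},\qquad k=\Big\lceil\log_2\frac{2M}\kappa\Big\rceil,$$
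where $N$ is the least positive integer for which $(2/3)^N<(\xi/2)^{d+1}$. Thus $N=O(d\log(dM/\kappa))$. The powers of two in $[\kappa,8/\gamma]$ are called *scales*, and their number is denoted by $n_0$. None of these quantities depends on $T$. Further, put
$$n_1=2+TNn_0,\qquad\delta=\frac1{4Tn_1},\qquad n_2=n_1^2+\frac2\delta .$$
All samples are taken with precision $\xi$.

The approximation consists of a family $\mathcal R$ of *reference halfspaces*, initially $\{\emptyset,B\}$, and of the following data for each scale $s$.

1° A list of wedges of mass at most $s$, with union $Y_s$. Every wedge $R\setminus R'$ with $R,R'\in\mathcal R$ and mass at most $s$ is entered in the list. Nothing is ever removed.

2° A weight function $w_s$ on $B$. It starts at $1$ and is set to $0$ on $Y_s$ whenever $Y_s$ grows. We write $W_s(X)=\int_Xw_s\,d\lambda$; computing this requires no evaluation.

3° An estimate $m_s$, obtained from Lemma 3 for $Y_s$ and renewed whenever the list changes. It is *valid* if it satisfies (4).

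With $\varphi(t)=\min\{1,\max\{0,t/\delta-1\}\}$, define
$$E(X)=\max_s\ \max\{m_s(X),\ s\,\varphi(W_s(X))\}\ \ge0,\tag{5}$$
$$\theta(z)=\max_{R\in\mathcal R}\big[\mu(R)+(1-\gamma)E(H_z\setminus R)-(1+\gamma)E(R\setminus H_z)\big]-\alpha.\tag{6}$$
The function $\theta$ is continuous on $S$ and is known without further evaluations. The sets $H_z\setminus R$ and $R\setminus H_z$, $R\in\mathcal R$, are called the *wedges of $z$*.

Procedure TEST$(z)$

Evaluate all wedges of $z$. If one of them, $X$, satisfies $W_s(X)\ge\delta$ and $\mu(X)\le s$ for some scale $s$, add $X$ to the list of that scale and *reject* $z$. Otherwise *accept* $z$ and change nothing.

If $z$ is accepted and the estimates are valid, then every wedge $X$ of $z$ satisfies
$$\mu(X\cap Y_s)-\eta s\le E(X)\le\mu(X)\quad\text{for all scales }s.\tag{7}$$
An update is made only at a point accepted in the current state.

Procedure UPDATE$(z)$

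1. For each $s$, let $V_s$ be the union of the wedges $X$ of $z$ with $E(X)<s$. Double $w_s$ on $V_s$.
2. Choose $R\in\mathcal R$ minimizing $c(R)=\mu(R\setminus H_z)+|\mu(R)-\alpha-\kappa|$.
3. For each $s$, put $Z_s=H_z\cap(R\cup Y_s)$ and $\Omega=\{v\in\mathbb R^{d+1};\ |v|\le2\}$. Repeat the following at most $N$ times, while $\Omega$ has positive volume.
   - Let $u$ be the centroid of $\Omega$, and record $H_u$.
   - Perform at most $3600Nn_2$ trials on the list of scale $s$, extended by $H_u\setminus R$, $R\setminus H_u$ and $R\setminus H_z$, until a point $x\in H_u\triangle Z_s$ is retained. If none is found, pass to the next scale.
   - Intersect $\Omega$ with $\{v;\ v(\tilde x)\ge0\}$ if $x\in Z_s$, and with $\{v;\ v(\tilde x)\le0\}$ otherwise.
4. Add the recorded halfspaces to $\mathcal R$ and restore 1°–3°.

**Definition 3.** An update is *exceptional* for a halfspace $H$ if, at its beginning, there are a scale $s$ and an $R\in\mathcal R$ such that
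$$\mu(R\triangle H)\le s/2,\qquad\mu\big((R\triangle H)\cap(V_s\setminus Y_s)\big)\ge\eta s.$$

**Lemma 4.** *There are at most $2n_0/\delta$ rejections, at most $n_1$ references, and at most $n_2$ wedges in each list. For any halfspace $H$, at most $n_0k/\eta$ updates are exceptional.*

Proof. The bound on the references is immediate. Fix $s$, and let $n(x)$ be the number of updates at which $x\in V_s\setminus Y_s$. By (5), $E(X)<s$ implies $W_s(X)<2\delta$. An update therefore adds weight at most $4n_1\delta=1/T$, and the total weight ever created is
$$\int2^{n(x)}\,d\lambda\le2.\tag{8}$$
Each rejection at scale $s$ destroys weight at least $\delta$. This gives the bounds on the rejections and the lists.

Let $R_s$ be the first reference, if there is one, with $\mu(R_s\triangle H)\le s/2$, and put $A=R_s\triangle H$. If another reference $R$ satisfies the same inequality, then $\mu(R\triangle R_s)\le s$, so $R\triangle R_s\subset Y_s$ by 1°. Hence $R\triangle H$ and $A$ coincide outside $Y_s$. Every update that is exceptional at scale $s$ thus contributes at least $\eta s$ to $\int_An\,d\mu$. On the other hand, $n\le k+2^{n-k}$ and (8) yield
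$$\int_An\,d\mu\le k\mu(A)+2M\,2^{-k}\le ks/2+\kappa\le ks.$$
So at most $k/\eta$ updates are exceptional at each scale. □

**Lemma 5.** *Let the estimates be valid and let $z$ be accepted.*

(i) *If $\theta(z)\ge0$ and $H_z\subset H$, where $H$ is a halfspace with $\mu(H)\le\alpha-\kappa$, then an update at $z$ is exceptional for $H$.*

(ii) *If $\theta(z)\ge0$, then $\mu(H_z)>0$. If $\theta(z)\le0$, then $\mu(H_z)<1$.*

Proof. (i) Let $R$ attain the maximum in (6). Put $P=R\setminus H$, $p=\mu(P)$, $q=\mu(H\setminus R)$ and $E^-=E(R\setminus H_z)$. We have $\mu(R)\le\alpha-\kappa+p-q$, and $E(H_z\setminus R)\le q$ by (7). Hence $\theta(z)\ge0$ implies
$$\kappa+\gamma q+(1+\gamma)E^-\le p.$$
In particular $p\ge\kappa$ and $p+q\le2p/\gamma$. Choose the scale $s\in[4p/\gamma,8p/\gamma)$. Then $\mu(R\triangle H)\le s/2$. Since $E^-<s$, we also have $P\subset R\setminus H_z\subset V_s$. Finally, by (7),
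$$\mu(P\setminus Y_s)\ge p-E^--\eta s\ge\frac{\gamma p}2-\eta s\ge\frac{\gamma^2s}{16}-\eta s=\eta s.$$

(ii) If $\theta(z)\ge0$ and $\mu(H_z)=0$, then (i) applies with $H=\emptyset$. But no update can be exceptional for a member of $\mathcal R$, by 1°. If $\mu(H_z)=1$, the reference $B$ gives $\theta(z)\ge1-\alpha>0$. □

The opposite inclusion is harder, since $H_z$ may contain a large mass that the approximation does not see. The set $Z_s$ discards this mass, and step 3 converts the result back into a halfspace.

**Lemma 6.** *Let $H$ be a halfspace with $\mu(H)=\alpha+\kappa$, and put $D=\min_{R\in\mathcal R}\mu(R\triangle H)$. Let the estimates be valid, let $z$ be accepted, and assume that $\theta(z)\le0$ and $H_z\supset H$. Then $D\ge\kappa$. Moreover, an update at $z$ which is not exceptional for $H$ reduces $D$ to at most half its value, with probability at least $\frac12$.*

Proof. (a) For a reference $R$ write
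$$P=R\setminus H,\quad Q=H\setminus R,\quad p=\mu(P),\quad q=\mu(Q),\quad\Delta=p+q,$$
and put $p'=\mu(P\cap H_z)$, $E^+=E(H_z\setminus R)$. We have $\mu(R)=\alpha+\kappa+p-q$ and $E(R\setminus H_z)\le p-p'$. So $\theta(z)\le0$ gives
$$\kappa+(1-\gamma)E^++(1+\gamma)p'\le q+\gamma p.$$
Consequently, every reference satisfies
$$\Delta\ge\kappa,\qquad E^+\le2\Delta,\qquad E^++p'\le q+3\gamma\Delta.\tag{9}$$
In particular $D\ge\kappa$.

(b) Let $R_0$ attain $D$, and from now on let $R$ be the reference chosen in step 2. Then $c(R)\le c(R_0)\le2D$. We claim that $t=\mu(R\setminus R_0)\le5D$. If not, take the scale $s'\in[t,2t)$. Since $R\setminus R_0\subset Y_{s'}$, (7) yields
$$E(H_z\setminus R_0)\ge t-\mu(R\setminus H_z)-\eta s'\ge\tfrac45t-2D>2D.$$
This contradicts (9) for $R_0$. It follows that $p\le6D$ and $q\le p+c(R)\le8D$. Thus $\Delta\le14D$.

(c) Choose the scale $s\in(28D,56D]$ and write $Z=Z_s$. Then $\Delta<s/2$ and $E^+<s$, so that $Q\subset H_z\setminus R\subset V_s$. As the update is not exceptional,
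$$\mu(H\setminus Z)=\mu(Q\setminus Y_s)<\eta s.$$
By (7) and (9),
$$\mu(Z\setminus H)=p'+\mu\big((H_z\setminus R)\cap Y_s\big)-\mu(Q\cap Y_s)\le p'+E^+-q+2\eta s\le3\gamma\Delta+2\eta s.$$
Altogether,
$$\mu(Z\triangle H)\le2\gamma s\le D/4.\tag{10}$$

(d) Since $s/224\le D/4$, it remains to show that with probability at least $\frac12$ some halfspace recorded at this scale satisfies $\mu(H_u\triangle Z)\le s/224$.

Consider an iteration of step 3 in which $\mu(H_u\triangle Z)>s/224$. We have $R\triangle Z\subset(R\setminus H_z)\cup Y_s$ and $\mu(R\setminus H_z)\le s$. The wedges used in the trials therefore cover $H_u\triangle Z$, and their masses add up to at most $\mu(H_u\triangle Z)+2(n_2+1)s$. Each trial succeeds with probability at least $1/(900n_2)$, so all fail with probability at most $1/(4N)$. Given success, $x$ is distributed according to $\mu$ conditioned on $H_u\triangle Z$.

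Write $H=H_h$, $h\in S$. Call the iteration *faulty* if all trials fail, or $x\in Z\triangle H$, or $|h(x)|\le3\xi$. By (1) and (10), this has probability at most
$$\frac1{4N}+\frac{224}s\,(2\gamma s+6dM\xi)\le\frac1{4N}+672\gamma<\frac1{2N}.$$
If $|v-h|\le\xi$, then $|v(\tilde x)-h(x)|\le3\xi$. An iteration that is not faulty therefore removes no point of the ball of radius $\xi$ about $h$.

Also, $u$ is not an interior point of the halfspace with which $\Omega$ is intersected. By Grünbaum's theorem [12], each side of a hyperplane through the centroid of a convex body carries at least the fraction $1/e$ of its volume. Hence at most $\frac23$ of the volume of $\Omega$ remains. Since $(2/3)^N<(\xi/2)^{d+1}$, the ball cannot survive $N$ iterations.

Thus, if no recorded halfspace has the required accuracy, some iteration is faulty. This has probability less than $\frac12$. □

## 4. Solving the PC-problem

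We first make the separation quantitative. The following condition will be used with $\rho\le1$.

(A) There are $\rho$-separated convex compact sets $K_j\subset B$ containing the $\rho/2$-neighbourhoods of the supports. The number $\rho$ and points $b^j\in K_j$ are known, but the sets need not be.

**Lemma 7.** *With probability at least $\frac9{10}$, and with polynomially many evaluations, Problem PC reduces to finding a positive transversal of $K_1,\dots,K_d$ that solves an instance satisfying* (A). *This instance has density bound $2M$, tolerance $\varepsilon/2$ and $\rho=\varepsilon/(320d^3M^2)$.*

Proof. Let $K_j^0$ be the convex hull of the support of $\mu_j$, and put $r=1/(20d^2M)$, $t=\varepsilon/(16dM)$. Obtain $b^j$ by sampling $\mu_j$ with precision $r$. The surface area of $K_j^0$ does not exceed that of $B$. Hence its points within $2r$ of its boundary have $\mu_j$-mass at most $2dMr=1/(10d)$. With probability at least $\frac9{10}$, therefore, $b^j+rB\subset K_j^0$ for all $j$.

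Replace $\mu_j$ by its image under $x\mapsto(1-t)x+tb^j$. One evaluation of the image costs one evaluation of $\mu_j$, and its density is at most $2M$. By (1), the mass of a halfspace changes by at most $4dMt=\varepsilon/4$. The sets
$$K_j=(1-t)K_j^0+t\big(b^j+\tfrac r2B\big)$$
contain the $tr/2$-neighbourhoods of the new supports, and $K_j+\frac{tr}2B\subset K^0_j$. Thus (A) holds with $\rho=tr$. A positive transversal of the $K_j$ is also one of the $K_j^0$. □

We now assume (A), and again write $\mu_j,M,\varepsilon$ for the new data. The supports may have gaps, and we perturb $\alpha$ so that the solution avoids them. Put
$$\tau=\frac{\rho\varepsilon}{36dM},\qquad G=\big\lceil(17/\tau)^{d+1}\big\rceil,\qquad\kappa=\frac\varepsilon{80dG}.$$
For each $j$, fix an interval of length $\varepsilon/4$ in $[\alpha_j-\frac\varepsilon2,\alpha_j+\frac\varepsilon2]\cap[\frac\varepsilon4,1-\frac\varepsilon4]$. Choose $\alpha_j'$ uniformly among $10dG$ points of this interval, spaced $2\kappa$ apart. By the Note in Section 2, there is a positive transversal $y$ with $\mu_j(H_y)=\alpha'_j$ for all $j$. We fix one for the analysis.

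**Lemma 8.** *With probability at least $\frac9{10}$, for all $j$,*
$$\mu_j\{x;\ y(x)\ge\tau\}\le\alpha_j'-\kappa,\qquad\mu_j\{x;\ y(x)\ge-\tau\}\ge\alpha_j'+\kappa.\tag{11}$$

Proof. The ball of radius $2$ in $\mathbb R^{d+1}$ has a $\tau/4$-net with at most $G$ elements $g$. Each number $\mu_j(H_g)$ is closer than $\kappa$ to at most one possible value of $\alpha'_j$. So with probability at least $\frac9{10}$ we have $|\mu_j(H_g)-\alpha'_j|\ge\kappa$ for all $j$ and $g$.

Take $g$ nearest to the function $y-\tau/2$. Then $y-\tau<g<y$ on $B$. Therefore $\mu_j\{y\ge\tau\}\le\mu_j(H_g)\le\alpha'_j$, and the first inequality follows. For the second, use $y+\tau/2$. □

For each $j$ we set up the approximation of Section 3 with the data $\mu_j,\alpha'_j,\kappa$ and
$$T=\lceil2dn_0k/\eta\rceil+20dk.$$
Denote the resulting functions by $\theta=(\theta_1,\dots,\theta_d)$. A point is now called accepted if all $d$ tests accept it.

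Algorithm PC

**repeat**

1. Choose $C$ as in Lemma 2, and a point $z\in C$ with $z=-\nu$ or $\theta(z)=0$. Test $z$.
2. **if** $z$ is accepted and $o(z)=-1$ **then** search $C$ by bisection until a point is rejected.
3. **if** $z$ is accepted and $o(z)=1$ **then** evaluate all $\mu_j(H_z)$. If $|\mu_j(H_z)-\alpha_j'|\le\varepsilon/2$ for all $j$, return $z$. Otherwise update all $d$ approximations at $z$.

**until** step 3 has been executed $T$ times.

The next lemma describes how the sign is determined and how the bisection is done. If invalid estimates make one of these operations impossible, the algorithm stops unsuccessfully.

**Lemma 9.** *Let the estimates be valid. Every accepted $z\in C$ is a transversal, and $o(z)$ can be determined from at most $d$ samples. Step 2 can be carried out by testing $O(d\log(2/\rho))$ points.*

Proof. If $z(b^j)=0$, put $a^j=b^j$. Otherwise, by (3) and Lemma 5(ii), the open side of the hyperplane opposite to $b^j$ has positive $\mu_j$-mass. Sampling it gives a point $\tilde x$ on that side, and $\tilde x\in K_j$ because $\xi\le\rho/2$. The segment from $b^j$ to $\tilde x$ meets the hyperplane in a point $a^j\in K_j$. These points determine $o(z)$.

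In step 2, take a shortest chain in $C$ from $\nu$ to $z$ whose steps are shorter than $\rho/3$. It exists because $C$ is connected. Its nonconsecutive members are at least $\rho/3$ apart, so it has at most $2(7/\rho)^{d+1}$ members. Its ends are transversals of opposite signs. Test the middle member. If it is accepted, continue with the half whose ends have opposite signs. By Lemma 1(ii) this cannot lead to two consecutive members, so a rejection occurs. □

Proof of Theorem 1. Each pass of the main loop contains either a rejection or an execution of step 3. By Lemma 4 there are at most $T+2dn_0/\delta$ passes. In terms of the original data,
$$\log(1/\rho)=O(\log(dM/\varepsilon)),\qquad\log(1/\kappa)=O(d\log(dM/\varepsilon)).$$
Thus $N,1/\eta,\log(1/\xi),k,n_0,T,n_1,1/\delta,n_2$ are all polynomially bounded, and so is the number of estimates constructed. Choose $\beta$ in Lemma 3 so that all estimates are valid with probability at least $\frac9{10}$. Every test, update and sample then takes polynomially many evaluations, on polyhedra with polynomially many facets. We stop the algorithm if it exceeds the resulting bound, which can happen only if the reduction or an estimate has failed.

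It remains to bound the probability of failure. Assume that (A) and (11) hold. Put $H_j^-=\{y\ge\tau\}$. By (11) and continuity, there is a halfspace $H^+_j\subset\{y\ge-\tau\}$ with $\mu_j(H_j^+)=\alpha'_j+\kappa$. These halfspaces are fixed before the approximations are set up.

Consider an update at $z$ made with valid estimates. As $o(z)=1$, we have $z\ne-\nu$ and hence $\theta(z)=0$. As $z$ was not returned, $\mu_i(H_z\triangle H_y)>\varepsilon/2$ for some $i$. This symmetric difference lies in the slab $|y(x)|\le\sqrt2\,|y-z|$, so (1) gives $|y-z|\ge\varepsilon/(6dM)$. By Lemma 1(iii), there is a $j$ such that, up to a $\mu_j$-null set,
$$H_z\subset H_j^-\quad\text{or}\quad H_z\supset H_j^+.$$
In the first case the update of the $j$-th approximation is exceptional for $H_j^-$, by Lemma 5. In the second case it is either exceptional for $H_j^+$, or it satisfies all assumptions of Lemma 6 for $H_j^+$. Call an update of the last kind *productive* for $j$.

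An update productive for $j$ requires that
$$D_j=\min_{R}\mu_j(R\triangle H_j^+)\ge\kappa,$$
where $R$ runs through the references of the $j$-th approximation. Conditionally on the past, it halves $D_j$ with probability at least $\frac12$. Since $D_j\le1$ never increases, at most $k$ productive updates can halve it. The expected number of updates productive for $j$ is therefore at most $2k$. By Markov's inequality, their total over all $j$ reaches $20dk$ with probability at most $\frac1{10}$.

By Lemma 4, the exceptional cases account for at most $2dn_0k/\eta$ executions of step 3. If all $T$ executions pass without a result and the estimates are valid, then at least $20dk$ updates are productive.

There are thus four possible causes of failure: Lemma 7, Lemma 8, an invalid estimate, and too many productive updates. Each has probability at most $\frac1{10}$. If none occurs, the algorithm returns a positive transversal with $|\mu_j(H_z)-\alpha_j|\le\varepsilon$ for all $j$. □

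## 5. Common supporting halfspaces and finite sets

The extreme fractions give the supporting problem, with any prescribed distribution of the bodies between the two sides.

**Corollary 1.** *Let $K_1,\dots,K_d\subset B$ be well-separated convex bodies, each containing a ball of a given radius $r$. Assume that the fraction of each volume lying in a convex polyhedron can be evaluated. Let $I\subset\{1,\dots,d\}$ and $0<\varepsilon\le1$. With probability at least $\frac12$, a number of evaluations polynomial in $d$ and $\log(1/(r\varepsilon))$ yields a positive transversal $z$ such that $K_j$ lies within distance $\varepsilon$ of $\{z\ge0\}$ for $j\in I$, and of $\{z\le0\}$ for $j\notin I$.*

Proof. Apply Theorem 1 to the uniform measures, with $M=r^{-d}$, with $\alpha$ the indicator vector of $I$, and with tolerance $(\varepsilon/2)^d$. Suppose that a point of $K_j$ lies on the wrong side, at a distance $h\le2$ from the hyperplane. Shrinking $K_j$ towards this point in the ratio $h/2$ gives a subset of $K_j$ on that side. Hence $(h/2)^d\le(\varepsilon/2)^d$. □

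For finite sets we obtain the cut of [19] exactly. The sets may have exponentially many elements in terms of the length of their coordinates.

**Corollary 2.** *Let $P_1,\dots,P_d\subset\{1,\dots,L\}^d$ be well separated, with no $d+1$ points of their union on a hyperplane, and let $0\le k_j<|P_j|$ be integers. Assume that the number of points of $P_j$ in a convex polyhedron can be queried. With probability at least $\frac12$, a number of queries polynomial in $d$ and $\log L$ yields points $a^j\in P_j$ such that, for each $j$, exactly $k_j$ points $x\in P_j$ satisfy $\det(\hat a^1,\dots,\hat a^d,\hat x)>0$.*

Proof. Replace each point by a ball of radius $(dL)^{-cd}$, where $c$ is a sufficiently large absolute constant. By Cramer's rule, disjoint convex hulls of subsets of the grid are at a distance at least $(dL)^{-O(d)}$. So the family stays well separated. The determinant of any $d+1$ distinct lifted points is a nonzero integer. It therefore keeps its sign when the points move within their balls. In particular, a hyperplane meets at most $d$ balls.

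Let $\mu_j$ be uniform on the balls about $P_j$. After rescaling into $B$, we have $\log M=O(d^2\log(dL))$. A polyhedron with $f$ facets has at most $df$ balls meeting its bounding hyperplanes. Their centers are found by counting in thin slabs and bisecting the coordinates. Every other ball lies wholly inside or wholly outside the polyhedron. Thus an evaluation of $\mu_j$ costs polynomially many counting queries.

Apply Theorem 1 with $\alpha_j=(k_j+\frac12)/|P_j|$ and $\varepsilon=1/(3L^d)$. The resulting hyperplane cuts a ball of each of the $d$ sets, and hence exactly one. Precisely $k_j$ further balls of the $j$-th set lie on its positive side. By the stability of the determinants, the centers of the cut balls are the required points. □

We do not know whether Theorem 1 remains true when only halfspaces may be evaluated.
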